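# Near-optimal guided development for arbitrary convex losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In guided development, a generator shifts the problem distribution toward a program's weaknesses, and an agent revises the program on the shifted problems. Li and Mou (2026) proved that $T$ rounds minimize the worst expected loss over a KL ball to accuracy $O(1/T)$, provided the tilting strength stays bounded. We determine the optimal deterministic rate, up to logarithms, when the losses are convex and Lipschitz. It is $T^{-3}$ under a weaker tilt condition, and $T^{-3/2}$ with no tilt condition. The losses may be nonlinear and nonsmooth, the bounds are dimension-free, and the agent only takes proximal steps on an expected loss. Standard acceleration gives $T^{-2}$ and $T^{-1}$ in these two settings. As a special case, the maximum of finitely many convex Lipschitz functions can be minimized with $\widetilde O(\varepsilon^{-2/3})$ proximal steps on their weighted averages. This extends the recent optimal rate for ball–simplex matrix games beyond bilinear payoffs.

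## 1 Introduction

The Generator–Agent–Verifier environment of Li and Mou (2026) lets a coding agent request problems on which its current program performs poorly. Their Theorem 1 analyzes an idealized form of this loop. The Generator exponentially tilts a base distribution until it reaches KL radius $\rho$, and the Agent takes a proximal step on the tilted expected loss. Suppose the losses are $G$-Lipschitz, the parameter set has diameter $D$, the robust objective is convex, and all tilting strengths are at most $\bar\beta$. Their error bound after $T$ rounds is $2\tau D^2/(T+1)$, for any stabilization parameter $\tau>\bar\beta G^2$.

Every round needs a new problem distribution and a new program, so we ask how few rounds suffice. Rates beyond standard acceleration were recently proved for matrix games (Karmarkar et al., 2026). Three features separate guided development from that setting:

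- **Nonlinear losses:** There is no payoff matrix to learn. The gradient of a loss can jump between any two programs.
- **Restricted access:** The Generator sees the Agent's programs and their losses, but no per-problem gradients.
- **Moving distributions:** Problems that are negligible in one round may dominate a later one.

We show that convexity of the losses is enough to overcome these difficulties. The Agent replays past problem distributions, which makes the losses nearly affine on the programs it visits. The Generator learns the resulting slopes and randomizes its guidance along them.

The paper makes three contributions:

- We prove the two rates in the table below for all convex Lipschitz losses (Theorem 1).
- We prove lower bounds that match them up to logarithms, including the dependence on $\bar\beta$ and $\rho$ (Theorem 2).
- When only the robust objective is convex, as in Li and Mou's theorem, we record that a standard acceleration scheme gives $\widetilde O(T^{-2})$ (Proposition 1).

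| Error for large $T$ | Li and Mou | Standard acceleration | This paper |
|---|---|---|---|
| Bounded tilt | $O(\bar\beta G^2D^2/T)$ | $O(\bar\beta G^2D^2/T^2)$ | $\widetilde\Theta(\bar\beta G^2D^2/T^3)$ |
| No tilt condition | not covered | $O(GD\sqrt\rho/T)$ | $\widetilde\Theta(GD\max\{\sqrt\rho,\rho\}/T^{3/2})$ |

## 2 Problem setup

**Inputs.** Guided development has three ingredients.

1. **Problems and losses.** Problems $c$ have a base distribution $P$. A program $\theta\in\Theta\subset\mathbb R^d$ has a measurable loss $\ell_\theta(c)$. We write $f_R(\theta)=\mathbb E_R\ell_\theta$.

2. **Objective.** For $\rho>0$, let
$$\mathcal Q=\{R:\mathrm{KL}(R\|P)\le\rho\},\qquad F(\theta)=\sup_{R\in\mathcal Q}f_R(\theta),\qquad F^\star=\min_\Theta F.$$

3. **Rounds.** In one round, the method chooses $R\in\mathcal Q$, $\tau>0$ and a center $z\in\mathbb R^d$. The Agent returns
$$\theta\in\arg\min_{\theta'\in\Theta}\Big\{f_R(\theta')+\frac\tau2\|\theta'-z\|^2\Big\},\tag{1}$$
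and the Verifier reveals the function $c\mapsto\ell_\theta(c)$.

As in Li and Mou's analysis, guidance is exact. We count rounds, and do not count computations involving $P$ and the loss functions already revealed. Their scheme is the case in which $z$ is the last program and $R$ is its worst-case distribution.

**Output.** After at most $T$ rounds, the method returns a program $\widehat\theta\in\Theta$. Its error is $F(\widehat\theta)-F^\star$.

## 3 Guided development with replay and learned perturbations

We describe the Generator (Section 3.1), the use of feedback (Section 3.2), and the Agent's revisions (Section 3.3). Section 3.4 states the guarantees.

In the description and the proofs we take $G=D=1$. This divides parameters by $D$, divides losses by $GD$, and multiplies tilting strengths by $GD$. We identify distributions with their densities relative to $P$, write $\int$ for integration against $P$, and set $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

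### 3.1 Generating guided problems

Fix $\beta>0$ and define
$$L(R,\theta)=f_R(\theta)+\frac{\rho-\mathrm{KL}(R\|P)}\beta,\qquad F_\beta(\theta)=\sup_{R\in\mathcal Q}L(R,\theta),\qquad F_\beta^\star=\min_\Theta F_\beta .$$
Then $F\le F_\beta\le F+\rho/\beta$. For a finite nonempty set $S$ of evaluated programs and a bounded function $X$ of the problem, let
$$U_S(R)=\min_{\theta\in S}L(R,\theta),\qquad h(S,X)=\max_{R\in\mathcal Q}\Big\{U_S(R)+\int RX\Big\}.$$
The maximizer $R[S,X]$ is an exponential tilt that challenges all programs in $S$ at once. Some convex combination of $S$ has $F_\beta$-value at most $h(S,0)$ (Lemma 1). The method therefore aims to decrease $h(S,0)$.

It works in phases. A phase has a target $\varepsilon$, an initial set $S_0$, and $n=2^m$ iterations $t=0,\dots,n-1$, with $m\ge4$. For a small absolute constant $\alpha\le1/128$, set
$$b=1+\beta\varepsilon,\qquad \tau=\frac{n\varepsilon}4,\qquad A=\frac{n\varepsilon}{72b},\qquad \bar\delta=\frac{36\varepsilon}n,\qquad \sigma^2=\frac{\alpha\varepsilon}{\beta bm^5}.$$

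Iteration $t$ uses a predictor $B_t(c)\in\mathbb R^d$ of the slope of the loss on problem $c$. For $t\ge1$, let $\pi(t)$ be $t$ minus the largest power of two dividing $t$. With independent standard Gaussian vectors $\xi_t\in\mathbb R^d$, define
$$X_0=0,\qquad X_t=X_{\pi(t)}+\sigma\langle B_t-B_{\pi(t)},\xi_t\rangle .$$
We write $\mathsf E$ for expectation over these vectors. The Generator uses the mixtures $\mathsf E\,R[S,X_t]$. Only these averages enter the method, so the method is deterministic.

### 3.2 Learning from feedback

For each problem $c$, the predictor keeps a list of examples $(u_i,z_i(c))$ with $\|u_i\|\le1$ and $|z_i(c)|\le1$. The list is empty at the start of a phase. The vector $B_t(c)$ minimizes the ridge objective
$$\|B\|^2+\sum_{i\text{ in the current list}}\big(z_i(c)-\langle B,u_i\rangle\big)^2.\tag{2}$$
If a new example raises the minimum above $2$, the whole list for $c$ is cleared. Hence $B_0=0$ and $\|B_t(c)\|\le2$.

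### 3.3 Revising the program

Let $k$ count the accepted iterations of the phase so far. Start with $k=0$, any $y_0\in\Theta$, and $q_0=0$. The Agent's stabilizer is
$$\Omega_k(\theta)=\frac\tau2\|\theta-y_k\|^2+\frac1m\sum_{i=1}^k\frac{\Psi_i(\theta)}{k-i+1},\tag{3}$$
where the replay terms $\Psi_i$ are defined in (4). Iteration $t$ proceeds as follows, with all minimizations over $\Theta$.

1. Set $R_t=R[S_t,X_t]$, $Q_t=\mathsf ER_t$, and $\theta_t=\arg\min\{f_{Q_t}+\frac12\Omega_k\}$.

2. Set $S_{t+1}=S_t\cup\{\theta_t\}$, $R_{t+}=R[S_{t+1},X_t]$, $Q_{t+}=\mathsf ER_{t+}$, and $\theta_{t+}=\arg\min\{f_{Q_{t+}}+\Omega_k\}$.

3. Compute
$$e_t=\int(Q_{t+}-Q_t)(\ell_{\theta_t}-\ell_{\theta_{t+}}),\qquad \delta_t=\mathsf E\big[h(S_t,X_t)-h(S_{t+1},X_t)\big],$$
$$\omega_t=\tfrac12\big(\Omega_k(\theta_t)+\Omega_k(\theta_{t+})\big),\qquad x_t=H^2(Q_t,q_k),\qquad s_t=\omega_t+\tfrac\varepsilon4+Ax_t .$$

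4. Take one of three actions.
   - **Accept** if $e_t\le s_t$. Set $q_{k+1}=Q_{t+}$, $y_{k+1}=\theta_{t+}$, and
   $$\Psi_{k+1}(\theta)=(f_{q_{k+1}}+\Omega_k)(\theta)-(f_{q_{k+1}}+\Omega_k)(y_{k+1})-\frac\tau2\|\theta-y_{k+1}\|^2.\tag{4}$$
   Then increase $k$ by one.
   - **Skip** if $e_t>s_t$ and $\delta_t>\bar\delta$. Make no further update.
   - **Learn** otherwise. With $d_t=\sqrt{8s_t/\tau}$, add to every list the example
   $$u_t=(\theta_t-\theta_{t+})/d_t,\qquad z_t=(\ell_{\theta_t}-\ell_{\theta_{t+}})/d_t .$$

The quadratic terms in (4) cancel. By induction,
$$\Psi_i(\theta)=\int\mu_i\ell_\theta-a_i(\theta),\tag{5}$$
where $a_i$ is a known affine function and $\mu_i\ge q_i$ is a nonnegative combination of $q_1,\dots,q_i$. After dividing by the total mass and completing the square, steps 1 and 2 have the form (1), with $R$ a mixture of members of $\mathcal Q$. An iteration thus takes two rounds.

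For convex losses, $f_{q_{k+1}}+\Omega_k$ is $\tau$-strongly convex, so $\Psi_i\ge0=\Psi_i(y_i)$ on $\Theta$. It follows that $\omega_t\ge\frac\tau8\|\theta_t-\theta_{t+}\|^2$. This gives $\|u_t\|\le1$ and $|z_t|\le1$, as Section 3.2 requires.

### 3.4 Guarantees

We return to general $G,D>0$. Call a program $\theta$ *$\bar\beta$-calibrated* if, for some $\beta'\in(0,\bar\beta]$, the tilt proportional to $e^{\beta'\ell_\theta}$ has KL divergence exactly $\rho$ from $P$.

**Assumption 1.** (i) The set $\Theta$ is nonempty, compact and convex, with diameter at most $D$. (ii) The losses are uniformly bounded and $G$-Lipschitz in $\theta$. (iii) Each loss is convex in $\theta$.

**Assumption 2.** The infimum of $F$ over $\bar\beta$-calibrated programs is $F^\star$.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $T\ge2$ and $\eta_T=C\log^{10}(2T)/T^3$, and suppose Assumption 1 holds.

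(a) With suitable parameters, the method uses at most $T$ rounds and returns $\widehat\theta$ with
$$F(\widehat\theta)-F^\star\le2GD\max\{\sqrt\rho,\rho\}\sqrt{\eta_T}.$$

(b) If Assumption 2 also holds and $\bar\beta GD\sqrt{\eta_T}\le1$, then the choice $\beta=\bar\beta$ gives
$$F(\widehat\theta)-F^\star\le\bar\beta G^2D^2\eta_T .$$

The proof is in Appendix A.1.

Assumption 2 holds if a single minimizer is $\bar\beta$-calibrated. It also follows from Li and Mou's hypothesis, because their iterates are calibrated and converge in value. If $T$ is too small for (b), then (a) gives the bound in (b) up to the factor $2\max\{\sqrt\rho,\rho\}$.

When $P$ is uniform on $M$ problems and $\rho=\log M$, the objective is $\max_c\ell_\theta(c)$. Part (a) then reaches accuracy $\varepsilon$ in $\widetilde O((GD\log M/\varepsilon)^{2/3})$ rounds.

**Theorem 2.** Let $N=T+1$ and $0<\rho\le N$. Let $P$ be uniform on $[0,1]$, and let $\Theta\subset\mathbb R^{2N}$ be the centered ball of diameter $D$. Fix any deterministic method with $T$ rounds.

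(a) There are affine losses satisfying Assumption 1 on which its error is at least $GD\max\{\sqrt\rho,\rho\}/(8N^{3/2})$.

(b) If $\bar\beta GD\le24\sqrt\rho\,N^{3/2}$, there are such losses for which every program is $\bar\beta$-calibrated and the error is at least $\bar\beta G^2D^2/(192N^3)$.

Both parts hold even if each round reveals the whole function $f_R$ and the method chooses the evaluated program freely.

The proof is in Appendix A.2. Together, the theorems show that general convex losses need no more rounds than affine losses in the worst case, up to logarithms.

Li and Mou assume convexity only of $F$, which is weaker than Assumption 1(iii). Known acceleration techniques cover that case.

**Proposition 1.** Suppose Assumption 1(i)–(ii) holds and $F$ is convex. For each $K\ge1$, there is a method with $1+K\lceil4\log_2(K+1)\rceil$ rounds whose error is at most $18\bar\beta G^2D^2/(K+1)^2$, provided the programs it evaluates are $\bar\beta$-calibrated.

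The proof is in Appendix A.3.

## 4 Related work

**Robust optimization by reweighting.** Reducing robust optimization to weighted loss minimization by online learning gives the rate $T^{-1/2}$ (Chen et al., 2017). Smoothing and extragradient methods give the accelerated rates in the table (Nesterov, 2005; Nemirovski, 2004); Lan and Zhang (2022) treat nonlinear losses in a distributed model. Carmon and Hausler (2022) use $\widetilde O(\varepsilon^{-2/3})$ subproblems, but each is itself a robust problem on a small ball. We know of no earlier bound better than $T^{-1}$, or $T^{-2}$ under bounded tilt, for general convex Lipschitz losses and steps of the form (1). The distribution $R[S,0]$ comes from entropy-regularized totally corrective boosting (Warmuth et al., 2008), and steps 1–2 follow the extragradient pattern.

**Rates beyond acceleration.** The closest result is that of Karmarkar et al. (2026), who solve matrix games with $\widetilde O(\varepsilon^{-2/3})$ matrix–vector products. We take from them the principle that an iteration without progress should improve a model of the coupling. Kornowski and Shamir (2024) proved the matching lower bound for matrix games, and Theorem 2 adapts their chain construction to KL balls.

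Gaussian averaging stabilizes a maximizer through the Steiner-point argument of Bubeck et al. (2020). Martínez-Rubio and Guzmán (2026), Martínez-Rubio et al. (2026), and Loginov et al. (2026) applied it to optimization over the $\ell_1$ ball, reaching $\widetilde O(T^{-3})$ for smooth objectives. In those works the Euclidean structure is fixed and known. Here it must be learned, and it changes with the program. Our tree of perturbations resembles binary-tree noise in private counting (Dwork et al., 2010), and we use the classical Rademacher–Menshov decomposition. The new ingredients are the replay terms, which control nonsmooth nonlinearity, and the analysis of perturbations driven by a changing predictor.

## 5 Discussion

For convex Lipschitz losses, the optimal exponents of deterministic guided development are $3$ with bounded tilt and $3/2$ without it. These results count idealized rounds of a modified loop. They do not bound the cost of sampling or integration, and the logarithmic factors have not been optimized. We leave open whether $T^{-3}$ is attainable when only $F$ is convex.

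## Appendix A: Proofs

We use Pinsker's inequality, joint convexity of $H^2$, the bound $H^2\le\mathrm{KL}$, and the entropy inequality
$$\int RY\le\mathrm{KL}(R\|R')+\log\int R'e^Y\qquad(Y\text{ bounded}).\tag{6}$$
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants that depend neither on $\alpha$ nor on the constant $C_0$ below.

### A.1 Proof of Theorem 1

We state three lemmas, prove the theorem, and then prove the lemmas. The first describes one guided distribution.

**Lemma 1.** The maximizer $R[S,X]$ exists and has positive density. For all $R\in\mathcal Q$,
$$U_S(R)+\int RX\le h(S,X)-\frac1\beta\mathrm{KL}(R\,\|\,R[S,X]).\tag{7}$$
The map $X\mapsto R[S,X]$ is $\beta$-Lipschitz from $L^\infty$ to $L^1$ and is the derivative of $h(S,\cdot)$. The losses of $S$ determine a convex combination $\bar\theta$ of $S$ with $F_\beta(\bar\theta)\le h(S,0)$.

The other two lemmas concern a phase satisfying
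$$h(S_0,0)\le F_\beta^\star+2\varepsilon,\qquad n^3\ge C_0m^7\frac{\beta b}\varepsilon=C_0m^7\Big(\frac\beta\varepsilon+\beta^2\Big).\tag{8}$$
Call the $2n$ indices $0,\ 0+,\ 1,\ 1+,\dots$ *states*, in this order. For states $i<j$, let
$$\kappa(i,j)=\mathsf E\,\mathrm{KL}(R_j\|R_i)\ge H^2(Q_i,Q_j).$$
These numbers are finite by (7). Let $\Lambda$ be the largest sum of $\kappa(i,j)$ over a family of nonoverlapping intervals $[i,j]$ of states, where shared endpoints are allowed. Finally, set
$$\Delta_a=B_a-B_{\pi(a)},\qquad V=\sum_{a=1}^{n-1}\int Q_{\pi(a)}\|\Delta_a\|^2 .$$
Thus $\Lambda$ measures the movement of the distributions, and $V$ that of the predictor. The lemmas bound each in terms of the other.

**Lemma 2.** Under (8):

(a) $L(Q_{t+},\theta_t)\ge h(S_n,0)-\varepsilon/4$ for every $t$.

(b) If $\delta_t\le\bar\delta$, then $H^2(Q_t,Q_{t+})\le\beta\bar\delta$ and $\big\|\int(Q_{t+}-Q_t)B_t\big\|\lesssim m\varepsilon/(n\sigma)$.

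(c) Both $\Lambda$ and $\beta\sum_t\delta_t$ are at most $4\beta\varepsilon+4m\beta^2\sigma^2V$.

**Lemma 3.** Let $\mathcal L$ be the set of learning iterations. If (8) holds with $C_0$ sufficiently large in terms of $\alpha$, then
$$\sum_{t\in\mathcal L}s_t\lesssim\frac{\beta m^3(1+\Lambda)}{n^2},\qquad V\lesssim m^4(1+\Lambda).$$

*Proof of Theorem 1.* We first show that a phase satisfying (8) ends with
$$h(S_n,0)\le F_\beta^\star+\varepsilon.\tag{9}$$
Suppose not. We count the three kinds of iterations.

*Skipped iterations.* Lemma 3 gives $4m\beta^2\sigma^2V\lesssim\alpha(\beta\varepsilon/b)(1+\Lambda)$. The hidden constant is absolute, so we can fix $\alpha$ such that $4m\beta^2\sigma^2V\le(\beta\varepsilon+\Lambda)/2$. We choose $C_0$ afterwards. Lemma 2(c) now yields
$$\Lambda\le9\beta\varepsilon,\qquad\sum_t\delta_t\le9\varepsilon .$$
In particular, $1+\Lambda\le9b$. Since every $\delta_t\ge0$, at most $n/4$ iterations are skipped.

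*Accepted iterations.* Let $v_t=L(Q_{t+},\theta_{t+})+\Omega_k(\theta_{t+})$. The definition of $\theta_t$ gives
$$f_{Q_t}(\theta_{t+})-f_{Q_t}(\theta_t)\ge\tfrac12\big(\Omega_k(\theta_t)-\Omega_k(\theta_{t+})\big).$$
Hence $v_t\ge L(Q_{t+},\theta_t)+\omega_t-e_t$. If $t$ is accepted, Lemma 2(a) and the failure of (9) imply $v_t\ge F_\beta^\star+\varepsilon/2-Ax_t$.

Let $\theta^\star$ minimize $F_\beta$. Since $q_{k+1}\in\mathcal Q$, we have $L(q_{k+1},\theta^\star)\le F_\beta^\star$. Definition (4) therefore gives
$$\Psi_{k+1}(\theta^\star)+\frac\tau2\|\theta^\star-y_{k+1}\|^2=L(q_{k+1},\theta^\star)+\Omega_k(\theta^\star)-v_t\le\Omega_k(\theta^\star)-\frac\varepsilon2+Ax_t .$$
Sum this over the $k_*$ accepted iterations. The squared distances telescope. Each $\Psi_i(\theta^\star)\ge0$ has coefficient $1$ on the left and total coefficient at most $(1+\log n)/m\le1$ on the right. The first accepted iteration has $x_t=1$, and the later $x_t$ are values of $H^2$ across nonoverlapping intervals of states. Thus
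$$\frac{k_*\varepsilon}2\le\frac\tau2+A(1+\Lambda)\le\frac{n\varepsilon}4,$$
so $k_*\le n/2$.

*Learning iterations.* At least $n/4$ iterations remain, and each has $s_t\ge\varepsilon/4$. Lemma 3 gives $n\varepsilon\lesssim\beta m^3b/n^2$. This contradicts (8) for large $C_0$, which proves (9).

*Initialization.* Use one round to obtain any program $\theta'$. Let $R=R[\{\theta'\},0]$, and let $\theta''$ solve (1) with center $\theta'$ and stabilization parameter $\beta$. For $R'\in\mathcal Q$, inequality (7) and Pinsker's inequality give
$$L(R',\theta'')\le L(R,\theta'')+\|R'-R\|_1\|\theta''-\theta'\|-\frac{\|R'-R\|_1^2}{2\beta}\le L(R,\theta'')+\frac\beta2\|\theta''-\theta'\|^2 .$$
The right side is at most $L(R,\theta^\star)+\beta/2$. Hence $h(\{\theta''\},0)\le F_\beta^\star+\beta/2$.

*Combining phases.* We claim that $T$ rounds give
$$F_\beta(\widehat\theta)\le F_\beta^\star+\beta\eta_T\qquad\text{whenever }\beta^2\eta_T\le1.\tag{10}$$
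For $T<386$, the initialization suffices if $C$ is large. Otherwise take the largest $m\ge4$ with $2+6m2^m\le T$, and put $\eta=2C_0m^7/n^3$. Since $n\gtrsim T/\log(2T)$, we have $2\eta\le\eta_T$ for large $C$. The second condition in (8) then holds for every $\varepsilon\ge\beta\eta$.

Starting from $\{\theta''\}$, run phases with $\varepsilon=\beta/4,\beta/8,\dots$ as long as $\varepsilon\ge\beta\eta$. Each phase starts from the final set of the previous one. There are at most $3m$ phases of $2n$ rounds each. By (9), the last set satisfies $h(S,0)\le F_\beta^\star+2\beta\eta$. Lemma 1 supplies $\widehat\theta$, proving (10).

For (a), take $\beta=\min\{\sqrt\rho,1\}/\sqrt{\eta_T}$. Then
$$F(\widehat\theta)-F^\star\le\rho/\beta+\beta\eta_T\le2\max\{\sqrt\rho,\rho\}\sqrt{\eta_T}.$$
For (b), take $\beta=\bar\beta$. If $\theta$ is calibrated with strength $\beta'\le\beta$, then (6) gives, for all $R\in\mathcal Q$,
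$$L(R,\theta)\le f_R(\theta)+\frac{\rho-\mathrm{KL}(R\|P)}{\beta'}\le\frac{\rho+\log\int e^{\beta'\ell_\theta}}{\beta'} .$$
By calibration, the right side is the expected loss under the tilt, so it is at most $F(\theta)$. Assumption 2 now gives $F_\beta^\star=F^\star$, and (10) proves (b). ∎

#### A.1.1 Proof of Lemma 1

For bounded $u$, put $\varphi(R,u)=\int Ru+(\rho-\mathrm{KL}(R\|P))/\beta$. Let $R_u\propto e^{\beta_uu}$, where $\beta_u$ is the largest number in $(0,\beta]$ whose tilt lies in $\mathcal Q$. Either $\beta_u=\beta$ or $\mathrm{KL}(R_u\|P)=\rho$. In both cases, every $R\in\mathcal Q$ satisfies
$$\varphi(R,u)\le\int Ru+\frac{\rho-\mathrm{KL}(R\|P)}{\beta_u}=\varphi(R_u,u)-\frac{\mathrm{KL}(R\|R_u)}{\beta_u}\le\varphi(R_u,u)-\frac{\mathrm{KL}(R\|R_u)}\beta .$$
Add this inequality for $(R_{u'},u)$ and for $(R_u,u')$. Pinsker's inequality gives $\|R_u-R_{u'}\|_1\le\beta\|u-u'\|_\infty$. Thus $u\mapsto\varphi(R_u,u)$ is a maximum of affine functions with a continuous maximizer, and its derivative is $R_u$.

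Choose convex weights $\lambda$ so that $u=\sum_{\theta\in S}\lambda_\theta\ell_\theta+X$ minimizes $\varphi(R_u,u)$. First-order optimality gives $U_S(R_u)+\int R_uX\ge\varphi(R_u,u)$. Also, $U_S(R)+\int RX\le\varphi(R,u)$ for every $R\in\mathcal Q$. This proves (7), with $R[S,X]=R_u$.

The Lipschitz and derivative claims follow from (7) by the same addition argument. For $X=0$, convexity gives $\ell_{\bar\theta}\le u$ at $\bar\theta=\sum\lambda_\theta\theta$. Hence $F_\beta(\bar\theta)\le h(S,0)$. ∎

#### A.1.2 Proof of Lemma 2

Let $\mathcal C(t)$ consist of the nonzero terms of $t,\pi(t),\pi(\pi(t)),\dots$, and put $Y_a=\sigma\langle\Delta_a,\xi_a\rangle$. Then
$$|\mathcal C(t)|\le m,\qquad\|\Delta_a\|\le4,\qquad B_t=\sum_{a\in\mathcal C(t)}\Delta_a,\qquad X_t=\sum_{a\in\mathcal C(t)}Y_a .$$
We have $a\in\mathcal C(t)$ exactly when $a\le t<2a-\pi(a)$. Call $\log_2(a-\pi(a))$ the *level* of $a$. There are $m$ levels, and within one level the intervals $[\pi(a),2a-\pi(a))$ are disjoint. The choice of $\sigma$ ensures $32m\beta\sigma^2\le\varepsilon/4$ and $32m^2\beta^2\sigma^2\le1$.

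*Part (a).* Write $S=S_{t+1}$, $R^0=R[S,0]$, and $w=h(S,0)-\mathsf EU_S(R_{t+})$. By (7), $\mathsf E\,\mathrm{KL}(R_{t+}\|R^0)\le\beta w$. Comparing the maximizer $R_{t+}$ with $R^0$ gives $w\le\mathsf E\int R_{t+}X_t$.

Each $X_t(c)$ is a centered Gaussian with variance at most $16m\sigma^2$. Applying (6) to $2\beta X_t$, and then Jensen's inequality, gives $w\le w/2+16m\beta\sigma^2$. So $w\le\varepsilon/4$. By concavity of $L$ in $R$,
$$L(Q_{t+},\theta_t)\ge\mathsf EU_S(R_{t+})\ge h(S,0)-\varepsilon/4\ge h(S_n,0)-\varepsilon/4 .$$

*Part (b).* View $g=h(S_t,X_t)-h(S_{t+1},X_t)$ as a function of the Gaussian vectors. By (7), $0\le\mathrm{KL}(R_{t+}\|R_t)\le\beta g$. Taking expectations proves the first claim.

For $a\in\mathcal C(t)$, Lemma 1 gives $\nabla_{\xi_a}g=\sigma\int(R_t-R_{t+})\Delta_a$. By Pinsker's inequality,
$$\mathsf E\|\nabla g\|^2\le32m\sigma^2\beta\delta_t\le9\varepsilon^2/n .$$
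The Gaussian Poincaré inequality then gives $(\mathsf Eg^2)^{1/2}\le\bar\delta+3\varepsilon/\sqrt n$.

The second claim is trivial for $t=0$. For $t\ge1$, fix a unit vector $u$ and let $\zeta=|\mathcal C(t)|^{-1/2}\sum_{a\in\mathcal C(t)}\langle u,\xi_a\rangle$, a standard Gaussian. Integration by parts yields
$$\sigma\int(Q_t-Q_{t+})\langle B_t,u\rangle=|\mathcal C(t)|^{1/2}\,\mathsf E[\zeta g].$$
Since $g\ge0$ and $\mathsf E(\zeta-2\sqrt m)_+^2\le e^{-2m}\le n^{-2}$, Cauchy–Schwarz gives
$$\mathsf E[\zeta g]\le2\sqrt m\,\bar\delta+n^{-1}\big(\bar\delta+3\varepsilon/\sqrt n\big)\lesssim\sqrt m\,\varepsilon/n .$$
Taking the supremum over $u$ proves the claim.

*Part (c).* Set $X_{t+}=X_t$ and $\mathcal C(t+)=\mathcal C(t)$. Let $h_t=\mathsf Eh(S_t,X_t)$ and $h_{t+}=\mathsf Eh(S_{t+1},X_t)$. Jensen's inequality and Lemma 1 show that $h_j\ge F_\beta^\star$ for every state $j$. Hence $h_0-h_j\le2\varepsilon$.

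For states $i<j$, apply (7) at state $i$ to $R_j$. Since the sets of programs increase,
$$\kappa(i,j)\le\beta(h_i-h_j)+\beta\,\mathsf E\!\int R_j(X_j-X_i)=\beta(h_i-h_j)+\beta\sum_{a\in\mathcal C(j),\ a>i}\mathsf E\!\int R_jY_a.\tag{11}$$
The equality holds because $R_j$ is independent of $\xi_a$ for $a\notin\mathcal C(j)$, and because every $a\in\mathcal C(j)$ with $a\le i$ lies in $\mathcal C(i)$.

Apply (6) to $2m\beta Y_a$ with reference distribution $R_{\pi(a)}$, which is independent of $\xi_a$. Jensen's inequality and the bound $e^x\le1+2x$ on $[0,1]$ give
$$2m\beta\,\mathsf E\!\int R_jY_a\le\kappa(\pi(a),j)+\log\int Q_{\pi(a)}e^{2m^2\beta^2\sigma^2\|\Delta_a\|^2}\le\kappa(\pi(a),j)+4m^2\beta^2\sigma^2\int Q_{\pi(a)}\|\Delta_a\|^2 .$$

Now sum (11) over consecutive members of an increasing sequence of states starting at $0$. Each $a$ occurs at most once. Within a level, the intervals $[\pi(a),j]$ that occur are disjoint. The last terms of (11) therefore sum to at most
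$$\Lambda/2+2m\beta^2\sigma^2V.\tag{12}$$
Every family of nonoverlapping intervals extends to such a sequence. Thus $\Lambda\le2\beta\varepsilon+\Lambda/2+2m\beta^2\sigma^2V$, which is the bound on $\Lambda$.

Finally, take the sequence of all states. Since $\kappa\ge0$, (11) shows that $\beta\sum_{t<n-1}(h_{t+1}-h_{t+})$ is at most (12). As $\delta_t=h_t-h_{t+}$, telescoping gives $\beta\sum_t\delta_t\le2\beta\varepsilon+\Lambda/2+2m\beta^2\sigma^2V$. Inserting the bound on $\Lambda$ completes the proof. ∎

#### A.1.3 Proof of Lemma 3

We bound the predictor's total weighted error from below and from above.

*Step 1: every learning iteration has a large prediction error.* For $t\in\mathcal L$, let $r_t=z_t-\langle B_t,u_t\rangle$, so that $|r_t|\le3$. Since $e_t>s_t$,
$$\int(Q_{t+}-Q_t)z_t>g_t:=\sqrt{\tau s_t/8}\ge\varepsilon\sqrt{n/128}.$$
By (8), $m\varepsilon/(n\sigma)\le(\alpha C_0)^{-1/2}\varepsilon\sqrt n$ and $\beta\bar\delta\lesssim C_0^{-1/2}\varepsilon\sqrt n$. For large $C_0$, we therefore have $3\beta\bar\delta\le g_t/4$, and Lemma 2(b) gives $\int(Q_{t+}-Q_t)r_t\ge g_t/2$.

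The identity $Q_{t+}-Q_t=2\sqrt{Q_t}(\sqrt{Q_{t+}}-\sqrt{Q_t})+(\sqrt{Q_{t+}}-\sqrt{Q_t})^2$ and Lemma 2(b) bound this integral by $2(\beta\bar\delta\int Q_tr_t^2)^{1/2}+3\beta\bar\delta$. Consequently,
$$\int Q_tr_t^2\ge\frac{g_t^2}{64\beta\bar\delta}\gtrsim\frac{n^2s_t}\beta.\tag{13}$$

*Step 2: the predictor competes with any fixed slope on any interval.* Fix $c$. For $t\in\mathcal L$, let $\iota_t$ be the increase in the minimum of (2), before any clearing. Before the update, the objective at $B$ exceeds its minimum by at least $\|B-B_t\|^2$. Since $\|u_t\|\le1$, it follows that $r_t^2/2\le\iota_t\le r_t^2\le9$.

Put $\gamma_t=\iota_t+16\cdot\mathbf 1\{\text{the list is cleared at }t\}$, and put $\gamma_t=0$ for $t\notin\mathcal L$. Then
$$\|B_t-B_{t'}\|^2\le\sum_{t'\le i<t}\gamma_i\qquad(t'<t).\tag{14}$$
Without a clearing, this follows from the same quadratic growth. With a clearing, it follows from $\|B_t-B_{t'}\|\le4$.

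Moreover, for every interval $I$ of iterations and every vector $J$ with $\|J\|\le1$,
$$\sum_{t\in I}\gamma_t\le27\Big(2+\sum_{t\in I\cap\mathcal L}\big(z_t-\langle J,u_t\rangle\big)^2\Big).\tag{15}$$
Indeed, each list contributes at most $2+9+16=27$. A list started and cleared within $I$ reaches a minimum above $2$, so the squared residuals of $J$ on it sum to more than $1$. At most two other lists meet $I$.

*Step 3: the replay terms control nonlinearity.* Extend each loss to $\mathbb R^d$ by $\theta\mapsto\inf_{\theta'\in\Theta}\{\ell_{\theta'}+\|\theta-\theta'\|\}$. The extension is convex and $1$-Lipschitz. Since $y_i$ minimizes (5) over $\Theta$, the function $\int\mu_i\ell_\theta$ has a subgradient $p_i$ at $y_i$ with $\langle p_i-\nabla a_i,\theta-y_i\rangle\ge0$ on $\Theta$.

We use the interchange theorem for subdifferentials (Rockafellar and Wets, 1982): every subgradient of an everywhere finite integral of finite convex functions on $\mathbb R^d$ is the integral of a measurable selection of their subgradients. It gives $p_i=\int\mu_iJ_i$, where $\|J_i\|\le1$ and
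$$N_i(\theta):=\ell_\theta-\ell_{y_i}-\langle J_i,\theta-y_i\rangle\ge0 .$$
Since $\Psi_i(y_i)=0$ and $\mu_i\ge q_i$, every $\theta\in\Theta$ satisfies
$$\Psi_i(\theta)=\int\mu_iN_i(\theta)+\langle p_i-\nabla a_i,\theta-y_i\rangle\ge\int q_iN_i(\theta).\tag{16}$$
For $t\in\mathcal L$, write $N_{i,t}=N_i(\theta_t)+N_i(\theta_{t+})$. The residual $z_t-\langle J_i,u_t\rangle$ equals $(N_i(\theta_t)-N_i(\theta_{t+}))/d_t$ and has absolute value at most $2$. Hence
$$\big(z_t-\langle J_i,u_t\rangle\big)^2\le2N_{i,t}/d_t.\tag{17}$$

*Step 4: dividing time into epochs.* For each $c$, partition the states into consecutive *epochs*. An epoch has weight $W$, equal to its first value of $Q_i(c)$. It continues as long as $Q_i(c)\in[W/4,4W]$. Let $M$ be the integral over $c$ of the sum of these weights.

Consecutive weights $W,W'$ satisfy $W'\le4(\sqrt{W'}-\sqrt W)^2$. Number the states from $0$ to $2n-1$. The interval between two consecutive epoch starts splits into at most $2(m+1)$ dyadic intervals, and no dyadic interval is used twice. By Cauchy–Schwarz,
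$$M\le1+8(m+1)\sum_{[i,j]\text{ dyadic}}H^2(Q_i,Q_j)\le1+8(m+1)^2\Lambda.\tag{18}$$
The second inequality holds because there are $m+1$ dyadic scales.

Let $W_t(c)$ be the weight of the epoch containing state $t$, and define the finite quantity
$$\mathcal E=M+\sum_t\int W_t\gamma_t .$$
For $t\in\mathcal L$ we have $Q_tr_t^2\le8W_t\gamma_t$. So (13) gives
$$\mathcal E\gtrsim\frac{n^2}\beta\sum_{t\in\mathcal L}s_t.\tag{19}$$

*Step 5: an upper bound on $\mathcal E$.* Fix $c$ and an epoch of weight $W$. Consider an iteration $t$ whose state $t$ lies in the epoch. Let $k$ be the number of iterations accepted before $t$. Let $\nu$ count those accepted iterations $t'<t$ whose state $t'+$ lies in the epoch. These are the acceptances numbered $k-\nu+1,\dots,k$.

Split the iterations of the epoch into at most $m+1$ intervals: one with $\nu=0$, and one with $2^j\le\nu<2^{j+1}$ for each $0\le j<m$. On each interval we choose one comparison vector $J$.

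- If $2^j\le\nu<2^{j+1}$, let $J$ be the average of $J_i$ over the first $2^j$ acceptances of the epoch. For these indices, $W\le4q_i$ and $2^{-j}\le2/(k-i+1)$.
- If $\nu=0$, then $k$ is constant on the interval. Let $J=J_k$, with $J_0=0$. Here $W\le4Q_t\le8q_k+8(\sqrt{Q_t}-\sqrt{q_k})^2$.

In either case, (17), Jensen's inequality and $|z_t-\langle J,u_t\rangle|\le2$ give, for $t\in\mathcal L$,
$$W\big(z_t-\langle J,u_t\rangle\big)^2\le\frac{16}{d_t}\sum_{i=1}^k\frac{q_iN_{i,t}}{k-i+1}+32\big(\sqrt{Q_t}-\sqrt{q_k}\big)^2 .$$
The right side no longer involves the epochs. By (16) and (3), its integral is at most
$$32\Big(\frac{m\omega_t}{d_t}+x_t\Big)\lesssim s_t\Big(m\sqrt n+\frac b{n\varepsilon}\Big),$$
where we used $\omega_t\le s_t$, $x_t\le s_t/A$ and $d_t^2\ge8/n$.

Apply (15) on every interval, multiply by $W$, sum, and integrate over $c$. This gives
$$\mathcal E\lesssim mM+\Big(m\sqrt n+\frac b{n\varepsilon}\Big)\sum_{t\in\mathcal L}s_t .$$
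By (8), the factor in parentheses is at most $(C_0^{-1/2}+C_0^{-1})n^2/\beta$. For large $C_0$, inequality (19) lets us absorb the last term into the left side. With (18), we obtain $\mathcal E\lesssim m^3(1+\Lambda)$. Now (19) proves the first claim.

*Step 6: the bound on $V$.* Fix $c$ and a level. The intervals $[\pi(a),a]$ of that level are disjoint. If both endpoints lie in one epoch, (14) gives
$$Q_{\pi(a)}\|\Delta_a\|^2\le4\sum_{\pi(a)\le t<a}W_t\gamma_t .$$
Otherwise the interval contains the end of the epoch of $\pi(a)$. This happens at most once per epoch, and then $Q_{\pi(a)}\|\Delta_a\|^2\le64W_{\pi(a)}$. Summing over the $m$ levels and integrating gives $V\le64m\mathcal E\lesssim m^4(1+\Lambda)$. ∎

### A.2 Proof of Theorem 2

We construct orthonormal vectors $w_1,\dots,w_N$ and bounded functions $v_1,\dots,v_N$ of the problem. A function $Z$ with finitely many values is fixed in advance. Put $x_0=1/(2\sqrt N)$ and $x_j=\langle w_j,\theta\rangle$, and let
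$$\ell_\theta=Z+\sum_{j=1}^N(x_{j-1}-x_j)v_j .$$
Adding a constant makes the losses nonnegative if desired. The gradient is $\sum_j(v_{j+1}-v_j)w_j$, where $v_{N+1}=0$. The program $\theta^\circ=x_0\sum_jw_j$ lies in $\Theta$ and has loss $Z$.

*The adversary.* In round $t$, after the method chooses $R_t$, choose $v_t$ with mean zero under $R_1,\dots,R_t$. All later $v_j$ will also have mean zero under $R_t$. Thus $f_{R_t}$ is determined by $Z$ and the pairs $(v_j,w_j)$ with $j<t$.

After the evaluated program $\theta_t$ is determined, choose $w_t$ orthogonal to $\theta_1,\dots,\theta_t$ and to the earlier $w_j$. All later $w_j$ will also be orthogonal to $\theta_t$, so $\ell_{\theta_t}$ is determined. Dimension $2N$ suffices for these choices.

At the end, choose $v_N$ and $w_N$ in the same way, treating $\widehat\theta$ as $\theta_N$. Then $x_N=0$ at $\widehat\theta$. If all $v_j$ have the same mean $\lambda$ under a distribution $R$, telescoping gives
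$$f_R(\widehat\theta)=\mathbb E_RZ+\lambda x_0.\tag{20}$$

We give two choices of the $v_j$. Both use Lyapunov's theorem, which says that the range of a finite atomless vector measure in Euclidean space is convex.

*Signs.* Apply the theorem to the queried distributions and to the restrictions of $P$ to the cells generated by $Z,v_1,\dots,v_{j-1}$. It provides a set that halves all these measures. Let $v_j=1/(2\sqrt N)$ on this set and $v_j=-1/(2\sqrt N)$ off it. Under $P$, the $v_j$ are symmetric and independent of each other and of $Z$. The gradient has norm at most $1$.

For $0<\delta\le N$, independently bias each sign to have mean $\sqrt{\delta/N}$. This costs KL divergence at most $\delta$ and gives
$$\lambda x_0=\frac{\sqrt\delta}{4N^{3/2}}.\tag{21}$$

*Nested sets.* Let $p=1-e^{-\rho/N}\ge\rho/(2N)$ and $E_0=[0,1]$. Choose $E_j\subset E_{j-1}$ carrying a fraction $1-p$ of the mass of $E_{j-1}$, under $P$ and under every distribution queried so far. Put
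$$v_j=\tfrac12\big(\mathbf 1_{E_j}-(1-p)\mathbf 1_{E_{j-1}}\big).$$
At each problem, at most two gradient coordinates are nonzero, and each has absolute value at most $1/2$. The distribution $P(\cdot\mid E_N)$ has KL divergence $\rho$ from $P$ and gives $\lambda x_0=px_0/2\ge\rho/(8N^{3/2})$.

*Part (a).* Take $Z=0$, so that $F^\star\le F(\theta^\circ)=0$. Apply (20), using signs with $\delta=\rho$ if $\rho\le1$, and nested sets otherwise.

*Part (b).* Let $r=\lceil4\rho\rceil$. Choose $\chi\in(0,1)$ with $\chi\tanh\chi-\log\cosh\chi=\rho/r$. This is possible because the left side exceeds $1/4$ at $\chi=1$. Let $Z$ be $\chi/\bar\beta$ times a sum of $r$ independent symmetric signs, and use the sign construction.

The tilt by $\bar\beta Z$ has KL divergence exactly $\rho$. By independence, the tilt by $\bar\beta\ell_\theta$ has divergence at least $\rho$. Continuity in the strength shows that every program is $\bar\beta$-calibrated. Pinsker's inequality gives $\rho/r\ge\frac12\tanh^2\chi$, so
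$$F(\theta^\circ)=\frac{r\chi\tanh\chi}{\bar\beta}\le\frac{2\rho\chi}{\bar\beta\tanh\chi}\le\frac{3\rho}{\bar\beta}.$$

Set $\sqrt\delta=\bar\beta/(24N^{3/2})$, so that $\delta\le\rho$. Give $Z$ the mixture of its tilted and original laws with weights $1-\delta/\rho$ and $\delta/\rho$. This law has divergence at most $\rho-\delta$ and mean $(1-\delta/\rho)F(\theta^\circ)$. Independently bias the signs of the $v_j$ as in (21). The resulting distribution lies in $\mathcal Q$, and (20) gives
$$F(\widehat\theta)-F^\star\ge F(\widehat\theta)-F(\theta^\circ)\ge\frac{\sqrt\delta}{4N^{3/2}}-\frac{3\delta}{\bar\beta}=\frac{\bar\beta}{192N^3}.\qquad∎$$

### A.3 Proof of Proposition 1

We follow the Catalyst scheme of Lin et al. (2015). Lemma 1 of Li and Mou (2026) states that if $R$ is the calibrated tilt of a $\bar\beta$-calibrated program $\theta'$, then
$$0\le F(\theta)-f_R(\theta)\le\frac{\bar\beta}2\|\theta-\theta'\|^2\qquad\text{for all }\theta\in\Theta .$$

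Fix $y\in\mathbb R^d$ and let $\Phi=F+\frac{\bar\beta}2\|\cdot-y\|^2$. One round gives a minimizer $\theta''$ of $f_R+\frac{\bar\beta}2\|\cdot-\theta'\|^2+\frac{\bar\beta}2\|\cdot-y\|^2$. It satisfies
$$\Phi(\theta'')\le\Phi(\theta)+\frac{\bar\beta}2\|\theta-\theta'\|^2\qquad\text{for all }\theta\in\Theta .$$
Taking $\theta$ to be the minimizer of $\Phi$ shows that the gap in $\Phi$ is at most $\bar\beta/2$ after one round. Taking the midpoint of that minimizer and $\theta'$, and using $\bar\beta$-strong convexity, shows that each further round halves the gap. After $\lceil4\log_2(K+1)\rceil$ rounds, the gap is at most $\bar\beta/(K+1)^4$.

Use one round to obtain $x_0=y_0\in\Theta$. Compute $x_i$ as above with $y=y_{i-1}$, and set $y_i=x_i+\frac{i-1}{i+2}(x_i-x_{i-1})$. Proposition 2 of Schmidt et al. (2011), with zero smooth part, states that proximal errors $\epsilon_i$ in this recursion lead to
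$$F(x_K)-F^\star\le\frac{2\bar\beta}{(K+1)^2}\Bigg(\|x_0-x^\star\|+2\sum_{i=1}^Ki\sqrt{\frac{2\epsilon_i}{\bar\beta}}+\sqrt{2\sum_{i=1}^K\frac{i^2\epsilon_i}{\bar\beta}}\Bigg)^2,$$
where $x^\star$ minimizes $F$. With $\epsilon_i=\bar\beta/(K+1)^4$, the expression in parentheses is at most $1+\sqrt2+1/\sqrt3<3$. This proves the bound. ∎
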